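# Adapting and Readapting the Adaptive Toolbox

Claude

*Autonomous unpublished manuscript*

## One Short Reduction for Both Problems

## Abstract

Sweers (2015) formalized the adaptive toolbox with fast-and-frugal trees. She showed that adapting a toolbox of bounded size to an environment is intractable, and that readapting one after a single new situation is intractable too. Her proof uses two separate reductions, the second of which requires perfect performance. We prove both results, in the same model, with one reduction whose correctness follows from a short count. It gives NP-hardness and W[2]-hardness for every fixed rational performance threshold in $(0,1]$, with one heuristic and one satisfactory action per situation. At threshold 1 it uses only two actions. We also derive her four fixed-parameter tractability results from one algorithm, whose only parameter is the number of groups of fully correlated information pieces. Together these arguments classify all combinations of her nine parameters.

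# Chapter 1. Introduction

A rule of thumb can be easy to follow and still be hard to find. A doctor may need only three questions to decide whether to admit a patient, but someone first had to pick those three questions out of hundreds.

## 1.1 The adaptive toolbox

Gigerenzer and Todd (1999) describe the mind as a collection of simple heuristics that evolution and learning have fitted to the environment. Sweers (2015) studied the cost of this fitting through two problems. In TOOLBOX ADAPTATION, a toolbox of bounded size must be built that acts satisfactorily in a prescribed fraction of the situations. In TOOLBOX READAPTATION, such a toolbox is given, one situation is added, and the fraction must be reached again. Her main result is that both problems are NP-hard, and W[2]-hard when parameterized by the size of the toolbox. Both become fixed-parameter tractable when the information and the actions in the environment are restricted together.

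## 1.2 Motivation

Since this result bears on the plausibility of a psychological theory, it is useful to have a proof that can be checked at a glance. There are two obstacles. A toolbox that may make mistakes can give up hard situations in exchange for easy ones. In addition, a readaptation instance must contain a good prior toolbox, which has to be built without solving the hard problem.

One device overcomes both: $k+1$ pairwise disjoint situations that share an action. A heuristic with $k$ cues can check $k$ of them one by one, which gives the prior toolbox. It cannot check all $k+1$. When the last one arrives, the heuristic has to spend its cues on the rest of the environment, and there it needs a dominating set.

## 1.3 Outline

Chapter 2 reviews earlier work and credits the ideas that we reuse. Chapter 3 gives the definitions and research questions, and Chapter 4 the proofs. Chapter 5 compares the new argument with the original.

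# Chapter 2. Background

## 2.1 Research on toolbox adaptation

Schmitt and Martignon (2006) proved that optimally ordering the cues of the Take The Best heuristic is NP-hard. Sweers (2015) treated whole toolboxes. In the notation of Section 3.3, her results are as follows.

1. TOOLBOX ADAPTATION is NP-hard, and W[2]-hard for $\{\#h,|h|,nc,pc,er_{min}\}$. The reduction is given for $er_{min}=1/2$ and then extended to thresholds $|V|/(|V|+|X|)$, where $V$ is the vertex set of the source graph and $X$ is a set of padding situations.
2. TOOLBOX READAPTATION is NP-hard, and W[2]-hard for these parameters together with $a_{max}$ and $|A|$. Here $er_{min}=1$, $nc=0$, $a_{max}=1$ and $|A|=3$.
3. Both problems are fixed-parameter tractable for $\{|I|,|A|\}$, $\{corr,|A|\}$, $\{|I|,a_{max}\}$ and $\{corr,a_{max}\}$.

We assume none of these results, but we reuse several of her ideas. For hardness, these are coding neighborhoods as situations, padding with situations that have their own actions, and completing a partial dominating set vertex by vertex. For tractability, they are enumerating toolboxes and keeping one information piece per correlated group. She also observed that any toolbox can be rebuilt into any other.

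The intractability argument was developed further by Otworowska et al. (2018) and Rich et al. (2020, 2021). We have not compared our proof line by line with the proofs in those articles, and we claim no priority for the statements below that go beyond the thesis.

## 2.2 Research on decision lists and trees

A fast-and-frugal tree is a decision list (Rivest, 1987) with one literal per test. Reducing covering problems to the search for a small consistent classifier is a classical technique (Haussler, 1988; Hancock et al., 1996). The simplest version that we know sets one all-false example against one example for each set of a family. Ordyniak and Szeider (2021) use it for decision trees, and it is also the core of our reduction.

That construction alone does not give the toolbox theorem. A constant classifier errs on just one of its examples, so for a fixed threshold below 1 all large instances are yes-instances. Gahlawat and Zehavi (2024) do allow errors. Pursuing a different parameterization, they prove W[1]-hardness using replicated blocks of examples and a non-Boolean feature.

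# Chapter 3. Methods

## 3.1 Computational complexity theory

A problem is *fixed-parameter tractable* (in FPT) for a parameter set $\kappa$ if it can be solved in time $f(\kappa)L^{O(1)}$, where $L$ is the input length and $f$ is computable. A polynomial time reduction transfers NP-hardness. It also transfers W[2]-hardness if every new parameter is bounded by a computable function of the old one. We rely on one known hard problem.

> DOMINATING SET
> **Input:** A graph $G$ with vertex set $V$ and an integer $k$ with $1\le k\le |V|$.
> **Question:** Does some set of at most $k$ vertices intersect every closed neighborhood of $G$?

A closed neighborhood consists of a vertex and its neighbors. DOMINATING SET is NP-hard (Garey & Johnson, 1979) and W[2]-hard for the parameter $k$ (Downey & Fellows, 1999).

## 3.2 The research questions

1. Does one reduction show that both adaptation and readaptation are hard?
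2. Does one algorithm give all four tractability results?

## 3.3 Formalizing the adaptive toolbox

The model is that of Sweers (2015).

### 3.3.1 The environment

Let $I$ be a finite nonempty set of Boolean *information pieces*. A *situation* is a truth assignment to $I$, which we identify with the set of pieces that are true in it. An *environment* $E=(S,A)$ is a table that lists a nonempty set $S$ of situations and, for each of them, a nonempty set of *satisfactory* actions. The union of these sets is $A$, and their largest size is $a_{max}$.

Two pieces are *fully correlated* if they agree in every situation of $S$. The number of groups of fully correlated pieces is $corr$, so $corr\le|I|$.

### 3.3.2 The adaptive toolbox

A *cue* tests whether one piece is true (a positive cue) or whether it is false (a negative cue). A *heuristic* is a possibly empty list of cue-action pairs followed by a default action. It returns the action of its first true cue, or the default if no cue is true. Its size is its number of cues, and the positions of its actions are its *leaves*.

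A *toolbox* is a nonempty list of cues, called the *selector*, with a heuristic attached to each cue. It runs the heuristic of the first true selector cue, or the first heuristic if no selector cue is true. In particular, a toolbox with one heuristic always runs that heuristic. Applying a toolbox evaluates each cue at most once and so takes polynomial time.

### 3.3.3 Ecological rationality

A toolbox *satisfies* a situation if it returns a satisfactory action there. Its *ecological rationality* is the fraction of $S$ that it satisfies. We call a toolbox *viable* for $E$ if this fraction is at least $er_{min}$ and the toolbox has at most $\#h$ heuristics, each of size at most $|h|$, with at most $nc$ negative and $pc$ positive cues in total.

Sweers uses $pc$ as a parameter without listing it among the input bounds. Our proofs work whether or not this bound is imposed.

# Chapter 4. Results

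## 4.1 RQ1: Does one reduction show that both problems are hard?

### 4.1.1 Introducing TOOLBOX ADAPTATION and TOOLBOX READAPTATION

> TOOLBOX ADAPTATION
> **Input:** An environment $E$, bounds $\#h,|h|,nc,pc$, and a rational $er_{min}\in[0,1]$.
> **Question:** Is some toolbox viable for $E$?

> TOOLBOX READAPTATION
> **Input:** The same data, a toolbox $T$ viable for $E$, and a new situation $e\subseteq I$ with its satisfactory actions.
> **Question:** Can $T$ be changed into a toolbox viable for $E'=E\cup e$?

The permitted changes are adding or deleting a cue-action pair, changing a cue, and changing an action. Any number of changes may be made. In the selector, a cue-action pair means a cue with a heuristic of size zero.

**Lemma 4.1.** *An instance of* TOOLBOX READAPTATION *has the same answer as the instance of* TOOLBOX ADAPTATION *with environment $E'$ and the same bounds and threshold.*

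*Proof.* It suffices to change $T$ into an arbitrary toolbox $T'$. Delete pairs until one selector cue and one default action remain. Change these to the first selector cue and the first default action of $T'$. Then add the remaining pairs of $T'$. ∎

### 4.1.2 Analyzing both problems

**Theorem 4.2.** *Fix a rational $\rho\in(0,1]$ and an integer $nc\ge0$.* TOOLBOX ADAPTATION *and* TOOLBOX READAPTATION *are NP-hard, and W[2]-hard for $\{|h|,pc\}$, on instances with this value of $nc$ and with $er_{min}=\rho$ and $\#h=a_{max}=1$. For $\rho=1$ this holds even with $|A|=2$.*

#### Step 1. The transformation

Let $(G,k)$ be an instance of DOMINATING SET. Let $\mathcal F$ be the set of distinct closed neighborhoods of $G$, and put
$$m=|\mathcal F|,\qquad n=\lfloor (m+k)/\rho\rfloor\ \ge\ m+k.$$
The information pieces are the vertices of $G$ and new pieces $x_1,\dots,x_{n-m}$. The environment $E$ consists of the $n$ situations in the first three rows of Table 4.1. The last row is the new situation $e$.

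| Situation | Only satisfactory action |
|---|---|
| each member of $\mathcal F$ | $a$ |
| $\{x_1\},\dots,\{x_k\}$ | $b$ |
| $\{x_j\}$, for $k<j\le n-m$ | its own action $b_j$ |
| $e=\emptyset$ | $b$ |

*Table 4.1: The environment $E'$. The third row is empty when $\rho=1$.*

Set $\#h=1$, $|h|=k$, $pc=k+1$ and $er_{min}=\rho$. The prior toolbox $T$ has selector cue $x_1$ and the heuristic
$$x_1\to b,\quad\dots,\quad x_k\to b,\quad\text{default } a.$$

The choice of $n$ gives
$$\rho n\ \le\ m+k\ <\ \rho(n+1)\ \le\ m+k+1.$$
Thus $T$, which satisfies the $m+k$ situations in the first two rows, is viable for $E$. Moreover, **a toolbox reaches the threshold in $E'$ exactly when it satisfies at least $m+k+1$ situations.**

Since $n\le 2|V|/\rho$, the transformation takes polynomial time, and the parameters are as required. By Lemma 4.1, both claims of hardness follow once we show that $(G,k)$ is a yes-instance exactly when some toolbox is viable for $E'$.

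#### Step 2. A dominating set gives a viable toolbox

Let $\{v_1,\dots,v_r\}$ be a dominating set with $r\le k$. Take selector cue $x_1$ and the heuristic
$$v_1\to a,\quad\dots,\quad v_r\to a,\quad\text{default } b.$$
This toolbox respects the bounds. It satisfies the $m$ members of $\mathcal F$ and the $k+1$ situations with action $b$.

#### Step 3. A viable toolbox gives a dominating set

Take a toolbox viable for $E'$. It satisfies at least $m+k+1$ situations. Let $D$ be the set of pieces tested by its only heuristic, so $|D|\le k$. Call a situation *seen* if it intersects $D$. All unseen situations agree on $D$, so they all receive the same action.

1. At least $k+1$ satisfied situations lie outside $\mathcal F$. They are pairwise disjoint, so one of them is unseen. Hence the action given to unseen situations is not $a$.
2. Every action other than $a$ is satisfactory in at most $k+1$ situations. Hence at least $m$ of the satisfied situations are seen.
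3. Outside $\mathcal F$, exactly $|D\setminus V|$ situations are seen. Hence at least $m-|D\setminus V|$ members of $\mathcal F$ are seen, and at most $|D\setminus V|$ are unseen.

The set $D\cap V$ intersects every seen member of $\mathcal F$. Adding one vertex from each unseen member gives a dominating set of size at most $|D\cap V|+|D\setminus V|\le k$. ∎

#### Discussion

Only the running time used that $\rho$ is fixed. If $\rho$ is supplied with the graph, the time is polynomial in the input length and $1/\rho$. The reduction therefore also covers Sweers's thresholds $|V|/(|V|+|X|)$ when they vary with the instance, in time polynomial in $|V|+|X|$.

As an example, take $m=7$, $k=3$ and $\rho=1/2$. The prior toolbox satisfies 10 of 20 situations. After the new situation arrives, 11 of 21 are needed, and this is possible exactly when three vertices can dominate the graph.

## 4.2 RQ2: Does one algorithm give all four tractability results?

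**Theorem 4.3.** TOOLBOX ADAPTATION *and* TOOLBOX READAPTATION *are in FPT for the parameter $corr$, and hence also for $|I|$.*

Adding a situation splits each correlated group into at most two groups. By Lemma 4.1 it is therefore enough to solve TOOLBOX ADAPTATION. Write $c=corr$.

#### Step 1. Generating toolboxes without actions

Find the correlated groups by comparing columns of the environment, and choose a representative of each. In any toolbox we can replace each cue by the cue of the same sign on its representative. Within the selector and within each heuristic, we can then delete every later occurrence of a cue together with what is attached to it, since that occurrence is false whenever it is reached. These operations keep the first heuristic in first place, preserve all decisions on $S$, and preserve the bounds.

So we need only consider toolboxes with at most $2c+1$ lists, each containing at most $2c$ cues on representatives. With the actions erased, such a toolbox is described by a $(2c+1)\times 2c$ array in which each entry is blank or one of $2c$ cues. Generate these at most $(2c+1)^{2c(2c+1)}$ arrays, and keep those that describe a toolbox within the bounds.

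#### Step 2. Filling in the actions

For each remaining array, every situation arrives at exactly one leaf, and this leaf does not depend on the actions. It is therefore optimal to give each leaf an action that is satisfactory in as many of its situations as possible. This is the usual labeling rule for decision trees (Breiman et al., 1984). Answer yes exactly when one of the resulting toolboxes reaches $er_{min}$. Each array takes polynomial time, so the total time is $(2c+1)^{2c(2c+1)}L^{O(1)}$. ∎

## 4.3 Summary of the results

**Corollary 4.4.** *Both problems are NP-hard. Let $\kappa$ be a nonempty subset of*
$$\{\#h,\ |h|,\ nc,\ pc,\ er_{min},\ a_{max},\ |A|,\ |I|,\ corr\}.$$
*If $\kappa$ contains $|I|$ or $corr$, both problems are in FPT for $\kappa$. Otherwise both are W[2]-hard for $\kappa$.*

*Proof.* Tractability is Theorem 4.3. For hardness, use Theorem 4.2 with $\rho=1$. Each of the first seven parameters is then constant or at most $k+1$. ∎

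Theorem 4.2, its discussion and this corollary contain all three results listed in Section 2.1. The corollary also settles every entry left open in Tables 4.4 and 4.5 of Sweers (2015).

# Chapter 5. Discussion

## 5.1 What has become simpler

The original hardness proof builds two environments and verifies them separately. For adaptation, it gives every vertex an action and examines three types of toolbox. For readaptation, it introduces a dummy piece, forbids negative cues, and argues about the positions that particular cues and actions must occupy.

The new proof builds one environment and verifies it once, without case distinctions. The two problems share this environment, and the threshold enters only through the number $n$. Step 3 never looks at the order or the signs of the cues. The new ingredient is the group of $k+1$ situations with action $b$, together with a threshold that rises by exactly one situation when the last of them arrives. Hardness of readaptation below threshold 1, which the thesis does not establish, needs no extra argument.

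The original tractability proof enumerates actions as well as cues, and so needs further steps to control the number of actions. Choosing the best action at each leaf removes those steps.

## 5.2 The toolbox formalization

Step 3 uses only that the decision depends on at most $k$ information pieces. TOOLBOX ADAPTATION thus stays hard if other deterministic heuristics, such as tallying, are allowed alongside fast-and-frugal trees, provided that a heuristic of size at most $k$ depends on at most $k$ pieces.

## 5.3 Some last remarks

Like the original results, ours concern the worst case and toolboxes of bounded size. For $\rho<1$ the number of actions in our reduction grows with the graph, so we claim hardness with two actions only at threshold 1. Among the nine parameters, and assuming $\mathrm{FPT}\ne\mathrm{W[2]}$, a restriction yields fixed-parameter tractability exactly when it includes $|I|$ or $corr$.
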